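# Teaching Beyond the Euclidean Norm: O(nr) Entries Suffice for Every Rank-r Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuclear norm minimization completes a low-rank matrix from some of its entries. We determine, up to a constant factor, how many entries it needs when they may be selected. Every $n\times n$ matrix of rank $r$ is the unique minimum nuclear norm completion of at most $(21r+16)n$ of its entries, while some matrices need $r(2n-r)$. The bound has no logarithmic factor and no incoherence assumption, and a deterministic polynomial-time procedure finds the entries. The proof works on the dual certificate: we start from a dense certificate that fits all constraints, then let a small regularizer make it sparse. We further show that every selection rule based only on leverage scores needs $\Omega(nr\log n)$ entries for $2\le r\le n^{1/10}$. The linear bound extends to all isotropic pools of rank-one measurements.

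## 1. Introduction

A learner with the right regularizer can recover a structured model from a small part of the data. Matrix completion is the standard example. An $n\times n$ matrix of rank $r$ has $r(2n-r)$ degrees of freedom, and Candès & Recht (2009) asked whether nuclear norm ($\ell_*$) minimization can succeed with a sample size proportional to this number.

For the randomly drawn entries that they considered, a logarithmic loss is unavoidable (Candès & Tao, 2010). The matching bound $O(\mu nr\log n)$ for matrices of coherence $\mu$ was obtained recently (Yan et al., 2026; see also Hariri, 2026). When the sampling may depend on the target, $O(nr\log^2 n)$ entries suffice for every matrix (Chen et al., 2014). These results leave open whether the loss comes from the sampling or from the nuclear norm itself. In the language of machine teaching, the question is the teaching dimension of the $\ell_*$ learner, a quantity that Liu & Zhu (2016) determined for linear learners with Euclidean regularization. We answer it: *every low-rank matrix is recovered by nuclear norm minimization from a number of its entries proportional to its degrees of freedom.*

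The form of our objective follows the account of grokking given by Notsawo, Dumas & Rabusseau (2025). They study descent on $g+\beta h$ for small $\beta$. Once the loss $g$ is fitted, it stays small, and the regularizer $h$ moves the iterate among the fitting solutions toward one with a desired property, such as sparsity. They also observe that selecting entries by local coherence helps an $\ell_*$-regularized learner. We use a discrepancy argument, written as descent on $g+\beta h$, to solve the selection problem. The object we train is the *dual certificate*, whose support is the training set.

We obtain the following results.

(i) Any matrix can be sparsified in operator norm, with no logarithmic loss, while prescribed linear equations hold exactly (Theorem 2.1).

(ii) The teaching dimension of $\ell_*$ completion is $\Theta(nr)$ (Theorem 3.1). Proximal gradient descent on $O(nr)$ selected entries recovers the target (Theorem 3.2).

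(iii) Rules that see only leverage scores lose a logarithmic factor (Theorem 3.3).

(iv) The linear bound holds for general isotropic pools of measurements of bounded rank (Theorem 4.1).

Section 2 presents the sparsification result, Section 3 applies it to completion, and Section 4 treats other measurements. Related works, notations and complete proofs are in the Appendix.

Throughout, matrices are $n_1\times n_2$, with $n=\max(n_1,n_2)$ and $d=n_1+n_2$. The target $A^*=U\Sigma V^\top$ (compact SVD) has rank $r\ge1$, and $E:=UV^\top$.

## 2. Certificate Dynamics: Fit First, Sparsify Later

A set of entries $\Omega$ **teaches** $A^*$ if $A^*$ is the only solution of

$$\text{minimize } \|A\|_*\quad\text{subject to } A_e=A^*_e\ \ \forall e\in\Omega. \tag{1}$$

### 2.1. Motivating Example

Let $A^*$ be the $n\times n$ all-ones matrix, so that $\|A^*\|_*=n$. Its first row and first column determine it among rank-one matrices. They do not teach it for $n\ge4$, because filling the other entries with zeros gives nuclear norm below $2\sqrt n$.

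Now reveal the first column and the diagonal, again $2n-1$ entries. Every completion satisfies $\|A\|_*\ge\operatorname{tr}A=n$, with equality only if $A$ is symmetric and positive semidefinite. The first column then forces $A=A^*$. The second set succeeds because it supports the identity matrix, a sparse subgradient of the nuclear norm at $A^*$.

### 2.2. Theoretical Insights

Let $T$ be the tangent space at $A^*$ to the matrices of rank $r$. A matrix $Y$ is a subgradient at $A^*$, or *certificate*, when $Y-E\perp T$ and $\|Y-E\|\le1$. The matrix $E$ qualifies, but it is usually dense. We must make it sparse while keeping $\dim T$ equations exact.

**Theorem 2.1.** *Let $B\in\mathbb R^{n_1\times n_2}$, let $\varepsilon>0$, and let $\mathcal L:\mathbb R^{n_1\times n_2}\to\mathbb R^k$ be linear. There is a matrix $Y$ with*

$$\mathcal L(Y)=\mathcal L(B),\qquad \|Y-B\|<\varepsilon,\qquad \|Y\|_0\le \frac{12n\|B\|_F^2}{\varepsilon^2}+4(k+2d+1).$$

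*It can be found deterministically in polynomial time.*

*Proof sketch.* Each small entry of $B$ is allowed to move between zero and a larger value. A concave regularizer $h$ pushes it to one of these two ends. A loss $g$, which vanishes at $B$, penalizes large diagonal entries of a resolvent and thereby controls $\|Y-B\|$. As long as many entries are undecided, there is a direction that preserves $\mathcal L$, decreases $h$, and does not increase $g$ up to second order. We follow such directions until few undecided entries remain. The full proof is in Section C.1. ∎

The small parameter has the same role as in grokking. Descent on $g+\beta h$ from $B$ keeps $g\le\beta h(B)$, so the fit survives while the regularizer does its work. The difference from Notsawo et al. (2025) is that our $h$ is concave and our descent follows negative curvature. We borrow the form of their objective, and our proofs do not depend on their theorems.

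## 3. Beyond Random Sampling

### 3.1. Matrix Completion

Let $\operatorname{TD}(n_1,n_2,r)$ be the smallest $m$ such that every matrix of rank $r$ is taught by at most $m$ of its entries.

**Theorem 3.1.** *For all $1\le r\le\min(n_1,n_2)$,*

$$rn\le r(d-r)\le \operatorname{TD}(n_1,n_2,r)\le(21r+16)\,n.$$

*A teaching set of this size can be computed from $E$ deterministically in polynomial time.*

*Proof.* See Section C.2. ∎

The set does not depend on the singular values. By comparison, the Euclidean norm fills unobserved entries with zeros, so it must be shown every nonzero entry.

**Weight Decay.** The nuclear norm of $A$ is the minimum of $\frac12(\|W_1\|_F^2+\|W_2\|_F^2)$ over factorizations $A=W_1W_2^\top$ (Srebro et al., 2004). Hence, at any width of at least $r$, every two-layer linear network of minimum weight norm that fits the selected entries computes $A^*$.

### 3.2. Gradient Descent on the Selected Entries

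With a constant factor more entries, recovery becomes quantitative. Let $A^{(t)}$ be the iterates of proximal gradient descent with step size $\alpha\in(0,1]$ on

$$\tfrac12\|(A-A^*)_\Omega\|_F^2+\beta\|A\|_*.$$

**Theorem 3.2.** *Every $A^*$ of rank $r$ has a set $\Omega$ of at most $(58r+16)n$ entries such that, for all initializations, all $\beta>0$ and all $t\ge1$,*

$$\|A^{(t)}-A^*\|_F\le10\sqrt{rn^3}\left(\frac{\|A^{(0)}-A^*\|_F^2}{\alpha\beta t}+\beta n\right).$$

*Proof.* See Section C.3. ∎

Recovery on the time scale $1/(\alpha\beta)$ is therefore available for every low-rank target, from a training set of optimal order.

### 3.3. Coherence Without Recovery

The local coherences of $A^*$, or normalized leverage scores, are $\mu_i=\frac{n_1}r\|U_{i,:}\|^2$ and $\nu_j=\frac{n_2}r\|V_{j,:}\|^2$. Chen et al. (2014) sample entries according to $\mu_i+\nu_j$, and Notsawo et al. (2025) rank entries by it. No rule of this kind attains Theorem 3.1.

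Let $r$ divide $n$. Call a labeling $a:[n]\to[r]$ *balanced* if it uses each label $n/r$ times. For balanced $a$ and $b$, set $A^{a,b}_{ij}=\mathbf 1[a_i=b_j]$. All these matrices have rank $r$, the same singular values, and $\mu_i=\nu_j=1$.

**Theorem 3.3.** *Let $n$ be large enough, let $2\le r\le n^{1/10}$ divide $n$, and fix any $\Omega$ with $|\Omega|\le\frac1{40}nr\log n$. For independent, uniformly random balanced labelings $a$ and $b$, the probability that $\Omega$ teaches $A^{a,b}$ is at most $\exp(-n^{1/3})$.*

*Proof.* See Section C.4. ∎

A rule that sees only singular values and local coherences receives the same input from all these matrices. With this budget it fails with high probability on one of them, even if it is randomized.

## 4. General Setting

We now replace entries by measurements $\langle X_e,A\rangle$ from an arbitrary finite pool. Let $\mathcal S$ be either $\mathbb R^{n_1\times n_2}$ or the space of symmetric $n\times n$ matrices.

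**Theorem 4.1.** *Let $X_1,\dots,X_N\in\mathcal S$ have rank at most $q$ and satisfy*

$$\sum_e\langle X_e,Z\rangle^2\ge\|Z\|_F^2\ \ \forall Z\in\mathcal S,\qquad \sum_eX_eX_e^\top\preceq DI,\qquad\sum_eX_e^\top X_e\preceq DI.$$

*For every $A^*\in\mathcal S$ of rank $r$, there are at most $Cq^2r(D+n)$ of these measurements under which $A^*$ is the unique minimizer of the nuclear norm in $\mathcal S$. Here $C$ is an absolute constant.*

*Proof.* See Section C.5. ∎

**Isotropic Pools.** If $\sum_e\langle X_e,Z\rangle^2=\|Z\|_F^2$ on $\mathbb R^{n_1\times n_2}$, then $D=n$ is admissible. Thus $O(nr)$ measurements suffice from every isotropic rank-one pool. This covers completion with whitened side information, where $X_{ij}=a_ib_j^\top$ and $\sum_i a_ia_i^\top=I$, $\sum_j b_jb_j^\top=I$. The bound depends on the feature dimensions only, whatever the numbers of users and items.

**Quadratic Models.** Consider $x\mapsto x^\top Ax$ and a finitely supported input distribution $(\pi_e,x_e)$ whose fourth moments are those of the standard Gaussian. The matrices $X_e=\sqrt{\pi_e/2}\,x_ex_e^\top$ satisfy the hypotheses with $D=(n+2)/2$. So $O(nr)$ inputs from the support teach any symmetric target of rank $r$, with no condition on higher moments.

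## 5. Discussion and Conclusion

The logarithmic and coherence factors in exact matrix completion come from the way entries are sampled. With well-chosen entries, the nuclear norm needs only a constant multiple of the number of parameters.

The result is about teaching and dataset distillation: the selector knows $UV^\top$. It does not give a sampling scheme for an unknown matrix, and Theorem 3.3 shows that knowing the leverage scores is not enough. It is also specific to matrices. The all-ones $n\times n\times n$ tensor has nuclear norm $n^{3/2}$, while its zero-filled restriction to $\Omega$ has nuclear norm at most $|\Omega|$.

We have not determined the best constant in Theorem 3.1 or optimized the running time. We also do not know whether the dependence on $q$ in Theorem 4.1 can be removed.

# Appendix

## A. Related Works

**Matrix Completion.** Recovery through a dual certificate goes back to Candès & Recht (2009). The closest guarantees for nuclear norm minimization are the following.

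| Work | Choice of entries | Targets | Number of entries |
|---|---|---|---|
| Recht (2011) | uniform | incoherent, with a bound on the entries of $E$ | $O(nr\log^2n)$ |
| Yan et al. (2026) | uniform | coherence $\mu$ | $O(\mu nr\log n)$ |
| Bhojanapalli & Jain (2014) | expander graph | strongly incoherent | $O(nr^2)$ |
| Chen et al. (2014) | leverage scores | all | $O(nr\log^2n)$ |
| Theorem 3.1 | computed from $E$ | all | $(21r+16)n$ |

**Teaching and Grokking.** Teaching dimension was introduced by Goldman & Kearns (1995) and extended to regularized linear learners by Liu & Zhu (2016). The slow movement of a regularized iterate among interpolating solutions is studied by Notsawo et al. (2025) for general regularizers and by Boursier et al. (2025) for weight decay.

**Entrywise Sparsification.** Achlioptas & McSherry (2007) and Drineas & Zouzias (2011) sample entries in proportion to their squares. Their bounds carry logarithmic factors and preserve no equations exactly. The endpoints $b_e$ in Section C.1 are the rescaled values used in such sampling.

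**Discrepancy.** Several of our tools come from this field.

- Resolvent barriers are due to Batson et al. (2012).
- Subtracting the remaining variance from a slack appears in Bansal et al. (2022).
- Finding a good direction by a dimension or eigenvalue count is used by Bansal & Garg (2017) and Pesenti & Vladu (2023).
- The repeated partial coloring in Section C.5 follows Reis & Rothvoss (2020), which Lau et al. (2025) made deterministic and combined with linear constraints.

The last two papers normalize by the sum of the matrix absolute values of the summands. Applied directly to the entries of $E$, that normalization gives a count that grows with the coherence. Our bounds depend only on a variance, as does the rank-one theorem of Kyng et al. (2020), which does not preserve linear constraints.

## B. Notations

- $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. $\|Y\|_0$ counts nonzero entries. $Z_\Omega$ is $Z$ with the entries outside $\Omega$ set to zero. Logarithms are natural.
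- $S(Z):=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}\in\mathbb R^{d\times d}$. Its spectrum is symmetric about zero, and its largest eigenvalue is $\|Z\|$.
- A *line* is a row or a column. Lines are indexed by $[d]$, like the coordinates of $S(Z)$. We write $e\in v$ when entry $e$ lies on line $v$.
- $T:=\{UP^\top+QV^\top\}$ has dimension $r(d-r)$ and contains $E$. The orthogonal projection on $T$ is $P_T$, and $Z_\perp:=Z-P_TZ=(I-UU^\top)Z(I-VV^\top)$.
- Polynomial time means polynomially many exact real arithmetic operations and eigendecompositions.

The subdifferential of the nuclear norm at $A^*$ is $\{E+W:W\in T^\perp,\ \|W\|\le1\}$ (Watson, 1992). Therefore

$$\|A^*+Z\|_*-\|A^*\|_*\ \ge\ \langle E,Z\rangle+\|Z_\perp\|_*, \tag{2}$$

and the right side is the one-sided derivative of the nuclear norm at $A^*$ in direction $Z$.

For $H\succ0$, $G=H^{-1}$ and symmetric $P,R$, the Neumann series gives

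$$(H-tP+t^2R)^{-1}=G+tGPG+t^2G(PGP-R)G+O(t^3). \tag{3}$$

## C. Proofs

### C.1. Proof of Theorem 2.1

By scaling, assume $\varepsilon=1$.

**The feasible set.** Let $L:=\{e:0<12nB_e^2<1\}$. For $e\in L$ put $b_e:=1/(12nB_e)$, so that $B_e/b_e=12nB_e^2\in(0,1)$. Let $\mathcal P$ be the set of matrices $Y$ such that

$$Y_e=B_e\ \ (e\notin L),\qquad \frac{Y_e}{b_e}\in[0,1]\ \ (e\in L),\qquad\mathcal L(Y)=\mathcal L(B),\qquad\sum_{e\in L}\frac{Y_e}{b_e}=\sum_{e\in L}\frac{B_e}{b_e}.$$

It contains $B$. Call $e\in L$ *free* if $Y_e\notin\{0,b_e\}$.

Every nonzero entry outside $L$ has $12nB_e^2\ge1$. By the last constraint, at most $\sum_{e\in L}12nB_e^2$ entries of $L$ equal $b_e$. So every $Y\in\mathcal P$ has at most $12n\|B\|_F^2$ nonzero entries that are not free. It remains to find $Y\in\mathcal P$ with $\|Y-B\|<1$ and at most $4(k+2d+1)$ free entries.

**The objective.** Define

$$h(Y):=\sum_{e\in L}Y_e(b_e-Y_e),\qquad h_v(Y):=\sum_{e\in L,\ e\in v}Y_e(b_e-Y_e).$$

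All terms are nonnegative on $\mathcal P$, and $h=\frac12\sum_vh_v$. Set

$$H(Y):=I-6\operatorname{diag}(h_v(Y))_{v\in[d]}-S(Y-B).$$

Let $\varphi(s):=\max(s-2,0)^4$. Put $g(Y):=\sum_v\varphi\big((H(Y)^{-1})_{vv}\big)$ if $H(Y)\succ0$, and $g(Y):=\infty$ otherwise. Finally,

$$f:=g+\beta h,\qquad\beta:=\frac1{24n}.$$

Since $B_eb_e=1/(12n)$, we have $h_v(B)\le1/12$ and $h(B)\le n/12$. Thus $H(B)\succeq\frac12I$, which gives $g(B)=0$ and $f(B)\le1/288<4^{-4}$.

Now let $Y\in\mathcal P$ satisfy $f(Y)\le f(B)$, and write $H=H(Y)$ and $G=H^{-1}$. Then

$$H\succ0,\qquad G_{vv}\le\tfrac94\quad\forall v\in[d]. \tag{4}$$

The first property implies $S(Y-B)\prec I$, that is, $\|Y-B\|<1$.

**A descent direction.** Suppose that the set $F$ of free entries of $Y$ has $|F|>4(k+2d+1)$. For $Z$ supported on $F$, let $\Delta(Z):=\operatorname{diag}\big(\sum_{e\in v}Z_e^2\big)_{v\in[d]}$. Define

$$\Gamma:=G\operatorname{diag}\big(\varphi'(G_{vv})\big)_{v}\,G\succeq0,\qquad Q(Z):=\operatorname{tr}\big(\Gamma S(Z)GS(Z)\big).$$

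The quadratic form $Q(Z)=\|G^{1/2}S(Z)\Gamma^{1/2}\|_F^2$ is positive semidefinite. If $e$ lies on lines $i$ and $j$, its diagonal coefficient is

$$Q_{ee}=\Gamma_{ii}G_{jj}+\Gamma_{jj}G_{ii}+2\Gamma_{ij}G_{ij}\le\tfrac92(\Gamma_{ii}+\Gamma_{jj}).$$

Here we used (4), $|G_{ij}|\le\frac94$ and $2|\Gamma_{ij}|\le\Gamma_{ii}+\Gamma_{jj}$.

On the other hand, $6\operatorname{tr}(\Gamma\Delta(Z))=\sum_e\omega_eZ_e^2$ with $\omega_e=6(\Gamma_{ii}+\Gamma_{jj})$. So $Q_{ee}\le\frac34\omega_e$, and Lemma C.1 gives a subspace of dimension at least $|F|/4$ on which

$$Q(Z)\le6\operatorname{tr}(\Gamma\Delta(Z)). \tag{5}$$

This dimension exceeds $k+2d+1$. Hence the subspace contains a $Z$ with $\|Z\|_F=1$ that satisfies the linear equations

$$\mathcal L(Z)=0,\qquad\sum_{e\in F}\frac{Z_e}{b_e}=0,$$

$$\sum_{e\in F,\ e\in v}(b_e-2Y_e)Z_e=0\quad\text{and}\quad(GS(Z)G)_{vv}=0\qquad\forall v\in[d]. \tag{6}$$

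The first two equations keep $Y+tZ$ in $\mathcal P$ until a free entry reaches an endpoint. The first family in (6) gives the exact identities

$$h(Y+tZ)=h(Y)-t^2,\qquad H(Y+tZ)=H-tS(Z)+6t^2\Delta(Z). \tag{7}$$

By (3) and the second family in (6), the diagonal of $H(Y+tZ)^{-1}$ has no term of order $t$. Consequently

$$g(Y+tZ)=g(Y)+t^2\big[Q(Z)-6\operatorname{tr}(\Gamma\Delta(Z))\big]+O(t^3),$$

and the bracket is nonpositive by (5).

**The step size.** By (4), $\|G\|\le\operatorname{tr}G\le9d/4$. Also $\|S(Z)\|\le1$ and $\|\Delta(Z)\|\le1$. For $0\le t\le1/(20d)$, (7) therefore gives $H(Y+tZ)\succeq I/(3d)$.

On this interval, the $j$-th derivative of $H(Y+tZ)^{-1}$ in $t$ has norm $O(d^{j+1})$ for $j\le3$. The function $\varphi$ is $C^3$, with $\varphi^{(j)}=O(d^{4-j})$ on $[0,3d]$. By the chain rule, each of the $d$ terms of $g(Y+tZ)$ has third derivative $O(d^7)$. So, for an absolute constant $C_0\ge1$,

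$$f(Y+tZ)\le f(Y)-\beta t^2+C_0d^8t^3\le f(Y)\qquad\text{for }0\le t\le t_0:=\frac{\beta}{C_0d^8}.$$

**The algorithm.** Start from $Y=B$. While $|F|>4(k+2d+1)$, compute $Z$ and move along it by $t_0$, stopping earlier if a free entry reaches an endpoint. Each iterate lies in $\mathcal P$ and satisfies $f\le f(B)$.

An entry that reaches an endpoint never moves again, so there are at most $n_1n_2$ shortened steps. By (7), there are at most $h(B)/t_0^2$ full steps. Each step needs a constant number of matrix factorizations of polynomial size. The final iterate has the required properties. ∎

**Lemma C.1.** *Let $Q$ be a positive semidefinite quadratic form on $\mathbb R^m$ with $Q_{ee}\le\tau_e\omega_e$, where $\tau_e,\omega_e\ge0$. Then $Q(z)\le\sum_e\omega_ez_e^2$ on a subspace of dimension at least $m-\sum_e\tau_e$.*

*Proof.* If $\omega_e=0$, then row $e$ of $Q$ vanishes, and coordinate $e$ affects neither side. On the other coordinates, the matrix $(Q_{ee'}/\sqrt{\omega_e\omega_{e'}})$ is positive semidefinite with trace at most $\sum_e\tau_e$. So at most $\sum_e\tau_e$ of its eigenvalues exceed $1$. Require $(\sqrt{\omega_e}z_e)_e$ to be orthogonal to the corresponding eigenvectors. ∎

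### C.2. Proof of Theorem 3.1

**Upper bound.** Apply Theorem 2.1 with $B=E$, $\varepsilon=1$ and $\mathcal L=P_T$. Here $\|E\|_F^2=r$ and $k+1=r(d-r)+1\le2rn$. We obtain $Y=E+W$ with $W\in T^\perp$, $\|W\|<1$ and

$$\|Y\|_0\le12rn+4(2rn+4n)=(20r+16)n.$$

The matrices $E$ and $W$ have orthogonal row spaces and orthogonal column spaces. So $\|Y\|=1$ and $\langle Y,A^*\rangle=\|A^*\|_*$.

Let $\Omega$ consist of the support of $Y$ and of $r$ linearly independent columns of $A^*$. Such columns can be found from $E$, whose columns satisfy the same linear relations. Then $|\Omega|\le(21r+16)n$, and $\Omega$ teaches $A^*$ by Lemma C.2.

**Lower bound.** For fixed $\Omega$, the rank-$r$ matrices taught by $\Omega$ form a semialgebraic set. The map $A\mapsto A_\Omega$ is injective on it, since problem (1) depends only on $A_\Omega$. Injective semialgebraic maps preserve dimension (Bochnak et al., 1998, Section 2.8), so this set has dimension at most $|\Omega|$.

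The finitely many such sets with $|\Omega|\le\operatorname{TD}(n_1,n_2,r)$ cover the manifold of rank-$r$ matrices. That manifold has dimension $r(d-r)\ge rn$. ∎

**Lemma C.2.** *Suppose that $\Omega$ contains $r$ linearly independent columns of $A^*$ and the support of a matrix $Y$ with $\|Y\|\le1$ and $\langle Y,A^*\rangle=\|A^*\|_*$. Then $\Omega$ teaches $A^*$.*

*Proof.* Let $A$ be feasible for (1), with $\|A\|_*\le\|A^*\|_*$. Then

$$\|A\|_*\ge\langle Y,A\rangle=\langle Y,A^*\rangle=\|A^*\|_*,$$

so equality holds throughout. Write the compact SVD $A=\sum_l\sigma_lu_lv_l^\top$. Equality forces $u_l^\top Yv_l=1$ for every $l$, hence $Yv_l=u_l$ and $Y^\top u_l=v_l$.

Thus $M:=Y^\top A=\sum_l\sigma_lv_lv_l^\top$ is positive semidefinite, with $A=YM$ and $\operatorname{tr}M=\|A^*\|_*$. The same argument gives $M^*:=Y^\top A^*=V\Sigma V^\top$ and $A^*=YM^*$.

Let $J\in\mathbb R^{n_2\times r}$ select the $r$ observed columns. Then $MJ=M^*J$, and $V^\top J$ is invertible. The Schur complement inequality gives

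$$M\succeq MJ(J^\top MJ)^{-1}J^\top M=M^*J(J^\top M^*J)^{-1}J^\top M^*=M^*.$$

The traces are equal, so $M=M^*$ and $A=A^*$. ∎

### C.3. Proof of Theorem 3.2

Apply Theorem 2.1 as in Section C.2, now with $\varepsilon=\frac12$. This gives $Y=E+W$ with $W\in T^\perp$, $\|W\|\le\frac12$ and $\|Y\|_0\le(56r+16)n$. Since $\|Y\|\le1$, we have $\|Y\|_F^2\le n$. By (2), for every $Z$,

$$\|A^*+Z\|_*-\|A^*\|_*\ge\langle Y,Z\rangle+\tfrac12\|Z_\perp\|_*. \tag{8}$$

The entry functionals $Z\mapsto Z_e$ span the dual of $T$. Choose $k=\dim T\le2rn$ of them whose determinant, in a fixed basis, has the largest absolute value. By Cramer's rule, every other entry functional is a combination of these with coefficients in $[-1,1]$.

Let $\Omega$ consist of these $k$ entries and the support of $Y$. Then $|\Omega|\le(58r+16)n$ and

$$\|Z\|_F\le K\|Z_\Omega\|_F\quad\forall Z\in T,\qquad K:=\sqrt{2rn^3}. \tag{9}$$

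Let $\Phi$ be the objective of Section 3.2. Its smooth part is convex with a $1$-Lipschitz gradient. For $\alpha\le1$, proximal gradient descent therefore satisfies, for every matrix $A$,

$$\Phi(A^{(t+1)})-\Phi(A)\le\frac{\|A^{(t)}-A\|_F^2-\|A^{(t+1)}-A\|_F^2}{2\alpha}$$

(Beck & Teboulle, 2009, Lemma 2.3). Taking $A=A^{(t)}$ shows that $\Phi(A^{(t)})$ is nonincreasing. Taking $A=A^*$ and summing then gives

$$\Phi(A^{(t)})-\Phi(A^*)\le\frac{\|A^{(0)}-A^*\|_F^2}{2\alpha t}.$$

Put $Z=A^{(t)}-A^*$ and $\delta=\|A^{(0)}-A^*\|_F^2/(\alpha\beta t)+\beta n$. Inserting (8) and completing the square yields

$$\|Z_\Omega+\beta Y\|_F^2+\beta\|Z_\perp\|_*\le\beta\delta.$$

Hence $\|Z_\perp\|_F\le\delta$ and $\|Z_\Omega\|_F\le\sqrt{\beta\delta}+\beta\sqrt n\le2\delta$. By (9),

$$\|P_TZ\|_F\le K(\|Z_\Omega\|_F+\|Z_\perp\|_F)\le3K\delta.$$

So $\|Z\|_F\le(3K+1)\delta\le10\sqrt{rn^3}\,\delta$. ∎

### C.4. Proof of Theorem 3.3

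Let $J$ be the set of columns with more than $n^{3/10}$ observed entries. Since $|\Omega|\le\frac1{40}n^{11/10}\log n$, we have $|J|\le n^{4/5}\log n$. Let $I$ be the set of rows $i$ that have no observed entry $(i,j)$ with $j\notin J$ and $a_i=b_j$.

**The set $I$ is large.** First draw all $2n$ labels independently and uniformly. At least $n/2$ rows have at most $\frac1{20}r\log n$ observed entries. Since $1-1/r\ge e^{-2/r}$, each of these rows lies in $I$ with probability at least $n^{-1/10}$. So $\mathbb E|I|\ge\frac12n^{9/10}$.

Changing one row label changes $|I|$ by at most $1$. Changing the label of a column outside $J$ changes $|I|$ by at most the number of observed entries in that column. Labels of columns in $J$ have no effect. For large $n$, the squares of these bounds $c_l$ sum to at most

$$n+n^{3/10}|\Omega|\le n^{7/5}\log n.$$

The inequality of McDiarmid (1989) bounds the probability of a downward deviation $u$ by $\exp(-2u^2/\sum_lc_l^2)$. It gives

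$$\mathbb P\big(|I|\le\tfrac14n^{9/10}\big)\le\exp\left(-\frac{n^{2/5}}{8\log n}\right).$$

The balanced vector of label counts is the most likely among at most $(n+1)^r$ possibilities. Conditioning both labelings to be balanced therefore multiplies the bound by at most $(n+1)^{2r}$. As $r\le n^{1/10}$, for large $n$ we get $|I|>|J|$ with conditional probability at least $1-\exp(-n^{1/3})$.

**Recovery fails when $|I|>|J|$.** Some label occurs more often in $I$ than in $J$. Let $s=n/r$. Let $I'$ be the rows of $I$ with this label, and let $J'$ be the columns outside $J$ with this label. Their sizes $p$ and $p'$ satisfy $p+p'>s$ and $p,p'\le s$.

By the definition of $I$, no entry of $I'\times J'$ is observed. Thus $Z:=-\mathbf 1_{I'}\mathbf 1_{J'}^\top$ is a feasible direction for (1) at $A^*=A^{a,b}$.

Here $E=A^*/s$, and the columns of $U$ and $V$ are the normalized indicators of the label classes. Therefore

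$$\langle E,Z\rangle=-\frac{pp'}s,\qquad\|Z_\perp\|_*=\frac{\sqrt{p(s-p)\,p'(s-p')}}s.$$

The inequality $p+p'>s$ is equivalent to $(s-p)(s-p')<pp'$. So the directional derivative in (2) is negative, and $A^*$ is not a minimizer. ∎

### C.5. Proof of Theorem 4.1

In both cases $E\in\mathcal S$. By the first hypothesis, we can write $E=\sum_ec_eX_e$ with $\sum_ec_e^2\le\|E\|_F^2=r$. Put $S_e:=S(X_e)$. Then $\sum_eS_e^2\preceq DI$ and $\sum_e\|X_e\|_F^2\le Dn$.

We maintain weights $w_e\ge0$, initially all equal to $1$, and the matrix $Y=\sum_ew_ec_eX_e$. They will always satisfy

$$P_TY=E,\qquad\sum_ew_ec_e^2\le r,\qquad\sum_ew_e\|X_e\|_F^2\le Dn,\qquad\sum_ew_eS_e^2\preceq2DI. \tag{10}$$

**One round.** Suppose that the number $m$ of positive weights exceeds $m_0:=C_1q^2r(D+n)$, where $C_1$ is a large absolute constant. By Markov's inequality, at least $m/2$ of these indices satisfy both

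$$w_ec_e^2\le\frac{4r}m\qquad\text{and}\qquad w_e\|X_e\|_F^2\le\frac{4Dn}m.$$

Call this set $L$. For $e\in L$, define the block diagonal matrix

$$M_e:=w_e\operatorname{diag}\big(c_eS_e,\ S_e^2/D,\ -S_e^2/D\big).$$

It has rank at most $6q$. Every linear combination of the $M_e$ has a spectrum symmetric about zero. By (10),

$$\sum_{e\in L}w_e^2c_e^2S_e^2\preceq\frac{8rD}mI,\qquad\sum_{e\in L}\frac{w_e^2S_e^4}{D^2}\preceq\frac{8n}mI.$$

So $\sum_{e\in L}M_e^2\preceq\sigma^2I$ with $\sigma^2:=8r(D+n)/m$.

Consider the vectors $x\in\mathbb R^L$ with

$$P_T\sum_{e\in L}x_ew_ec_eX_e=0,\qquad\sum_{e\in L}x_ew_ec_e^2=0,\qquad\sum_{e\in L}x_ew_e\|X_e\|_F^2=0.$$

This subspace has codimension at most $2rn+2\le|L|/8$. Lemma C.3, applied to the matrices $M_e/\sigma$, gives an $x\in[-1,1]^L$ in it with at least $|L|/2$ coordinates equal to $\pm1$ and

$$\Big\|\sum_{e\in L}x_eM_e\Big\|\le390\,q\sigma.$$

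After replacing $x$ by $-x$ if necessary, at least $m/8$ coordinates equal $-1$. Replace $w_e$ by $w_e(1+x_e)$ for $e\in L$. At most $7m/8$ positive weights remain, and the first three properties in (10) are preserved. Each of $Y$ and $\sum_ew_eS_e^2/D$ changes by at most $390q\sigma$ in operator norm.

**All rounds.** The values of $m$ decrease geometrically and exceed $m_0$. After any number of rounds, each of the two total changes is therefore at most

$$\frac{390\,q}{1-\sqrt{7/8}}\sqrt{\frac{8r(D+n)}{m_0}}\le\frac12$$

if $C_1$ is large enough. This preserves the last property in (10), so the induction continues until $m\le m_0$. At that point $Y-E\in T^\perp$ and $\|Y-E\|\le\frac12$, so (8) holds.

**Uniqueness.** Keep the measurements with positive weight. The full pool is injective on $\mathcal S$, so at most $\dim T\le2rn$ further measurements make the selection injective on $T\cap\mathcal S$.

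Suppose that $Z\in\mathcal S$ vanishes under all selected measurements and $\|A^*+Z\|_*\le\|A^*\|_*$. Then $\langle Y,Z\rangle=0$, so (8) gives $Z_\perp=0$. Thus $Z\in T\cap\mathcal S$, and $Z=0$. ∎

**Lemma C.3.** *Let $M_1,\dots,M_m$ be symmetric matrices of rank at most $\rho$, where $\rho\ge1$, with $\sum_eM_e^2\preceq I$. Let $\mathcal W\subset\mathbb R^m$ be a subspace of codimension at most $m/8$. There is an $x\in\mathcal W\cap[-1,1]^m$ with at least $m/2$ coordinates equal to $\pm1$ and $\sum_ex_eM_e\preceq65\rho I$.*

*Proof.* Let $\Pi_e$ be the orthogonal projection on the range of $M_e$, and let $\Lambda:=\sum_e\Pi_e$. All the $M_e$ vanish on $\ker\Lambda$, so we may restrict to the range of $\Lambda$ and assume $\Lambda\succ0$. Define

$$H(x):=\big(64\rho+\tfrac12\big)I-\tfrac12\sum_e(1-x_e^2)M_e^2-\sum_ex_eM_e.$$

Let $g(x):=\operatorname{tr}(\Lambda H(x)^{-1})$ if $H(x)\succ0$, and $g(x):=\infty$ otherwise. Let $h(x):=\sum_e(1-x_e^2)$ and $f:=g+h/64$.

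Since $H(0)\succeq64\rho I$ and $\operatorname{tr}\Lambda\le\rho m$, we have $f(0)\le m/32$. The function $g$ tends to infinity as $H$ becomes singular. So $f$ attains its minimum on $\mathcal W\cap[-1,1]^m$ at some $x$. This point has $g(x)\le m/32$ and $H(x)\succ0$, and the latter gives $\sum_ex_eM_e\preceq65\rho I$.

Suppose that $F:=\{e:|x_e|<1\}$ has more than $m/2$ elements. Write $G=H(x)^{-1}$, $\Gamma=G\Lambda G$ and $\widehat M_e=M_e-x_eM_e^2$. For $z$ supported on $F$, put $\widehat M(z)=\sum_ez_e\widehat M_e$. Then

$$H(x+tz)=H(x)-t\widehat M(z)+\frac{t^2}2\sum_ez_e^2M_e^2.$$

By (3), the coefficient of $t^2$ in $g(x+tz)$ is $Q(z)-\sum_e\omega_ez_e^2$, where

$$Q(z):=\operatorname{tr}\big(\Gamma\widehat M(z)G\widehat M(z)\big)\ge0,\qquad\omega_e:=\tfrac12\operatorname{tr}(\Gamma M_e^2).$$

We have $\widehat M_e=\Pi_e\widehat M_e$ and $\Pi_eG\Pi_e\preceq\operatorname{tr}(\Pi_eG)I$. Since $\|M_e\|\le1$, we also have $\widehat M_e^2\preceq4M_e^2$. Together these give

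$$Q_{ee}\le\tau_e\omega_e,\qquad\tau_e:=8\operatorname{tr}(\Pi_eG),\qquad\sum_e\tau_e=8g(x)\le\frac m4.$$

By Lemma C.1, the coefficient is nonpositive on a subspace of $\mathbb R^F$ of dimension greater than $m/4$. That subspace contains a nonzero $z\in\mathcal W$. Along this $z$, the coefficient of $t^2$ in $f$ is at most $-\|z\|_2^2/64<0$. Both points $x\pm tz$ are feasible for small $t$, which contradicts the minimality of $x$. ∎
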